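# Symmetric statistics, Haar expansions, and mean square approximation by multiple Wiener integrals

Claude

*Autonomous unpublished manuscript*

Dynkin and Mandelbaum proved that square integrable symmetric statistics of infinite order converge in distribution to series of multiple Wiener integrals. We couple the sample with the Gaussian measure so that all statistics of their class approach their limits in mean square. The error is bounded, with an absolute constant, by the tails of the Haar expansions of the kernels. For kernels of order at most $m$ which are constant on the cells of a partition with probabilities at least $p$, the relative error is $O((m^3/(np))^{1/2})$. Under a Haar smoothness condition of index $s$, which allows the terms of the series to decay like a power of their order, the error is $O(n^{-s/3})$ for $s<3/2$ and $O(n^{-1/2})$ for $s>3/2$. If some cell of the Haar system has probability other than $1/2$ and $1$, no coupling improves these worst case rates or the critical order $n^{1/3}$. The upper bounds also hold for a sample of Poisson size.

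## 1. Outline of results.

**1.1** Consider independent observations $X_1,X_2,\dots$ with a common distribution $\nu$ on a measurable space $(\mathscr X,\mathscr B)$. A symmetric function $h_k$ of $k$ variables is canonical if integration of one variable with respect to $\nu$ gives zero. Denote by $\sigma_k^n(h_k)$ the sum of $h_k(X_{j_1},\dots,X_{j_k})$ over $j_1<\dots<j_k\le n$. Denote by $H$ the Hilbert space of sequences $h=(h_0,h_1,\dots)$, with $h_0$ constant and the other $h_k$ canonical, such that

$$\|h\|^2=\sum_{k\ge0}\frac1{k!}Eh_k^2(X_1,\dots,X_k)<\infty .$$

We compare the random variables

$$Y_n(h)=\sum_{k\ge0}n^{-k/2}\sigma_k^n(h_k),\qquad W(h)=\sum_{k\ge0}\frac1{k!}I_k(h_k).$$

Here $I_k$ are the multiple Wiener integrals built from a centered Gaussian family $I_1(\phi)$ with covariance $\nu(\phi\psi)=\int\phi\psi\,d\nu$. Only functions with $\nu(\phi)=0$ are needed. Writing $\|Z\|_r=(E|Z|^r)^{1/r}$, we have by orthogonality

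$$\|Y_n(h)\|_2\le\|h\|=\|W(h)\|_2. \tag{1.1}$$

Dynkin and Mandelbaum [5] proved that $Y_n(h)\to W(h)$ in distribution for every $h\in H$. Under the same hypothesis we obtain convergence in mean square, with an explicit bound. This also bounds the Wasserstein distance $d_2(Y_n(h),W(h))$, which is the infimum of $\|Y-W\|_2$ over all pairs with the given marginal distributions.

**1.2** The theorem of [5] extends the finite order theorem of Rubin and Vitale [17]. A functional version is due to Mandelbaum and Taqqu [11]. Barthel and Jentsch [2] allow the kernels to vary with $n$, provided that the high orders are uniformly negligible. These are qualitative limit theorems.

Sharp bounds for the Kolmogorov distance are known when the limit has order two; see Bentkus and Götze [3] and Liu, Liu, Shao, Shi and Xu [9]. Higher orders are covered by the invariance principles of Mossel, O'Donnell and Oleszkiewicz [14] and of Huang, Austern and Orbanz [6]. For Poisson integrals see Milesis and Zheng [12]. The bounds of [6] require no smoothness of the kernels, and they are informative for orders $o(\log n)$. If the terms of $\|h\|^2$ decay like a power of $k$, truncation at such an order gives only a logarithmic rate. Much larger orders have been studied for a single elementary symmetric polynomial [10], [13], [19].

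Our estimate is uniform over all linear combinations of terms of different orders. For sufficiently regular kernels it reaches the order $o(n^{1/3})$, and we show that in general the approximation fails beyond this range.

**1.3** Let $\mathscr P_0=\{\mathscr X\},\mathscr P_1,\dots$ be a finite or infinite sequence of measurable partitions. Suppose that $\mathscr P_i$ arises from $\mathscr P_{i-1}$ by splitting one cell $A_i$ into two cells $A_i',A_i''$ of positive probability. Put $p_i=\nu(A_i)$ and $q_i=\nu(A_i')/p_i$. The Haar function of this split and its weight are

$$e_i=\frac{1_{A_i'}-q_i1_{A_i}}{\sqrt{p_iq_i(1-q_i)}},\qquad w_i=\Big(\frac1{\nu(A_i')}+\frac1{\nu(A_i'')}\Big)^{1/3}=\big(p_iq_i(1-q_i)\big)^{-1/3}.$$

The $e_i$ are orthonormal, and $w_i>1$. We call the sequence a *splitting scheme* if $1,e_1,e_2,\dots$ is a basis of $L^2(\nu)$.

If $\mathscr B$ is countably generated, a scheme is obtained by cutting the cells with the generators in turn and omitting the cuts which produce a null set. Countably many elements of $H$ involve only a countably generated part of $\mathscr B$. So we lose no generality by fixing a scheme.

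For a sequence $\alpha=(\alpha_1,\alpha_2,\dots)$ of nonnegative integers with finite sum $|\alpha|$, let $b_\alpha\in H$ be the symmetrization of $e_1^{\otimes\alpha_1}\otimes e_2^{\otimes\alpha_2}\otimes\cdots$, scaled to norm one. The $b_\alpha$ form an orthonormal basis of $H$. Define

$$w(\alpha)=\sum_i\alpha_iw_i,\qquad \rho_h(T)=\Big(\sum_{w(\alpha)>T}\langle h,b_\alpha\rangle^2\Big)^{1/2}.$$

Thus a term has a large weight if its order is high or if it involves small cells. We say that $h$ has weight at most $T$ if $\rho_h(T)=0$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

The principal result is the following.

**THEOREM 1.** *Fix a splitting scheme and $n\ge1$. From $X_1,\dots,X_n$ and independent uniform random variables one can construct the Gaussian family $I_1$ so that, for all $h\in H$,*

$$\|Y_n(h)-W(h)\|_2\le C\int_0^1\rho_h(xn^{1/3})\sqrt x\,dx. \tag{1.2}$$

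For every $h\in H$ the right side tends to zero by dominated convergence. Hence Theorem 1 contains the main theorem of [5]. The Gaussian family depends on $n$ but not on $h$. Since $C$ is absolute, $h$ and $\nu$ may vary with $n$.

The second theorem of [5] is strengthened in the same way. Let $N_\lambda$ be a Poisson variable with mean $\lambda$, independent of the observations, and let $Z_\lambda(h)=\sum_k\lambda^{-k/2}\sigma_k^{N_\lambda}(h_k)$.

**THEOREM 2.** *Fix a splitting scheme and $\lambda\ge1$. The family $I_1$ can be constructed so that, for all $h\in H$,*

$$\|Z_\lambda(h)-W(h)\|_2\le C\int_0^1\rho_h(x\lambda^{1/3})\sqrt x\,dx .$$

The construction is given in subsection 2.2. Both theorems are deduced in subsection 2.5 from the next lemma, which is proved in subsections 2.3 and 2.4.

**LEMMA 1.** *For the construction of subsection 2.2, and for every $h$ of weight at most $T$,*

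$$\|Y_n(h)-W(h)\|_2\le C(T^3/n)^{1/2}\|h\|. \tag{1.3}$$

The proof treats one split at a time, and a single split leads to a question about the binomial law. Let $B$ be the number of successes in $N$ independent trials with success probability $q\in(0,1)$. Let $\zeta_1,\dots,\zeta_N$ be the standardized indicators of success. The Krawtchouk polynomials

$$K_k=\binom Nk^{-1/2}\sum_{j_1<\dots<j_k}\zeta_{j_1}\cdots\zeta_{j_k},\qquad 0\le k\le N,$$

are orthonormal functions of $B$. We put $K_k=0$ for $k>N$. Let $H_k$ be the Hermite polynomials, taken orthonormal for the standard normal law $\Phi$. A standard normal variable $\xi$ is *quantile coupled* with $B$ if $B$ is the least $j$ at which the binomial distribution function is at least $\Phi(\xi)$.

**LEMMA 2.** *Let $N\ge1$ and $v=(Nq(1-q))^{1/2}$, and let $\xi$ be quantile coupled with $B$. For finitely supported real sequences $(a_j)$ and $(c_k)$,*

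$$\Big\|\sum_kc_k\big(K_k-H_k(\xi)\big)\Big\|_2\le\frac Cv\Big(\sum_kk^3c_k^2\Big)^{1/2}, \tag{1.4}$$

$$\Big|E\sum_{j,k}a_jc_kH_j(\xi)\big(K_k-H_k(\xi)\big)\Big|\le\frac Cv\Big(\sum_jja_j^2\Big)^{1/2}\Big(\sum_kk^2c_k^2\Big)^{1/2}. \tag{1.5}$$

This is proved in subsection 2.1. Inequality (1.5) is what makes the constant in (1.3) independent of the number of splits.

**1.4** For $s>0$ put $\|h\|_{(s)}^2=\sum_\alpha w(\alpha)^{2s}\langle h,b_\alpha\rangle^2$. Then $\rho_h(T)\le\|h\|_{(s)}\min(1,T^{-s})$, and (1.2) gives:

**1.4.A** If $s\ne3/2$, then
$$\|Y_n(h)-W(h)\|_2\le C_s\,n^{-\min(s/3,\,1/2)}\|h\|_{(s)}.$$

For $s=3/2$ the bound holds with the extra factor $(\log 2n)^{1/2}$. This follows from the Schwarz inequality and the identity $3\int_0^\infty T^2\rho_h(T)^2dT=\|h\|_{(3/2)}^2$.

In the following three cases the hypotheses do not mention a scheme. They are verified in subsection 0.2 of the Appendix.

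**1.4.B** Suppose that all kernels are constant on products of cells of a finite partition, and that each cell has probability at least $p$. If $h_k=0$ for $k>m$, then
$$d_2(Y_n(h),W(h))\le C\Big(\frac{m^3}{np}\Big)^{1/2}\|h\|.$$
Without a restriction on the order, for $s\neq3/2$,
$$d_2(Y_n(h),W(h))\le C_s\,(np)^{-\min(s/3,\,1/2)}\Big(\sum_k\frac{k^{2s}}{k!}Eh_k^2\Big)^{1/2}.$$

**1.4.C** Let $\nu$ be Lebesgue measure on $[0,1]$, and let $1/6\le\beta<1/2$. Then
$$d_2(Y_n(h),W(h))\le C_\beta\,n^{-\beta}\Big(\sum_{k\ge1}\frac{k^{6\beta}}{k!}\iint\frac{\|h_k(x,\cdot)-h_k(y,\cdot)\|_{L^2}^2}{|x-y|^{1+2\beta}}\,dx\,dy\Big)^{1/2}.$$

**1.4.D** Let $\nu$ be arbitrary, and let $h_k=c_k\phi^{\otimes k}$, where $\nu(\phi)=0$, $\nu(\phi^2)=1$ and $\nu(|\phi|^r)<\infty$ for some $r>3$. If $1/6\le\beta<1/2-1/r$, then, with a constant $C'$ depending on $\beta$, $r$ and $\nu(|\phi|^r)$,
$$d_2(Y_n(h),W(h))\le C'n^{-\beta}\Big(\sum_k\frac{k^{6\beta}}{k!}c_k^2\Big)^{1/2}.$$

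**1.5** Both sources of weight, high order and small cells, produce errors of the size given by (1.3). This remains true if the coupling is chosen separately for each $h$. By the dyadic scheme we mean the successive halving of $[0,1]$ with Lebesgue measure.

**THEOREM 3.** (a) *Let $\phi$ be bounded, with $\nu(\phi)=0$, $\nu(\phi^2)=1$ and $\nu(\phi^3)\ne0$. There is $c_\phi>0$ with the following property. For all $m,n\ge1$, some $h$ with $h_k=c_k\phi^{\otimes k}$, $c_k=0$ for $k>m$, and $\|h\|\le1$ satisfies*
$$d_2(Y_n(h),W(h))\ge c_\phi\min\{1,(m^3/n)^{1/2}\}.$$

(b) *For the dyadic scheme and all $n\ge1$, $T\ge2$, some $h$ of order one, norm one and weight at most $T$ satisfies*
$$d_2(Y_n(h),W(h))\ge c\min\{1,(T^3/n)^{1/2}\}.$$

The proof is in subsection 2.6. Suppose that a fixed scheme has a cell of probability other than $1/2$ and $1$. The standardized indicator of this cell is a finite combination of the $e_i$, and (a) applies to it. Together with Lemma 1 and 1.4.A, this gives the following two statements for such a scheme.

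**1.5.A** The distance $d_2(Y_n(h),W(h))$ tends to zero uniformly over $h$ with $\|h\|\le1$ and weight at most $T_n$ if and only if $T_n=o(n^{1/3})$.

**1.5.B** For $s\ne3/2$, the supremum of this distance over $\|h\|_{(s)}\le1$ has the exact order $n^{-\min(s/3,1/2)}$. (For the lower bound take $m=\lceil n^{1/3}\rceil$ or $m=1$.)

At $s=3/2$ our upper and lower bounds differ by $(\log 2n)^{1/2}$. Optimality refers to classes of statistics, and an individual statistic may converge faster than (1.2) indicates. In particular, for a rough kernel of fixed order, the methods of [6] and [14] can give a better power of $n$ in other metrics.

**1.6** Coupling by successive conditional quantiles is due to Komlós, Major and Tusnády [8]. Koltchinskii [7] and Rio [16] combined it with Haar expansions to approximate linear statistics. Brown, Carter, Low and Zhang [4] used a related construction for the equivalence of experiments. Our contribution is the estimate of this coupling on the whole space $H$.

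The quantile inequality (2.2) is of Tusnády's type. We derive it from the bounds of Alfers and Dinges [1] in the form proved by Zubkov and Serov [20]. The factorization (2.4) is a form of the known product formula for multivariate Krawtchouk polynomials; compare Tratnik [18]. As in [5], we follow Neveu [15] in using exponential elements as generators.

## 2. Proofs.

**2.1** We begin with Lemma 2. Put $R=v^{1/3}$ and $\epsilon=v^{-1}(\sum k^3c_k^2)^{1/2}$. The left side of (1.4) is at most $2(\sum_{k\ge1}c_k^2)^{1/2}$. This disposes of the terms with $k>R^2$, and of the case where $v$ is below an absolute constant. So assume that $v$ is large and that $c_k=0$ unless $1\le k\le R^2$. Let

$$F=\sum c_kK_k,\qquad f=\sum c_kH_k,\qquad S=(B-Nq)/v .$$

Our first claim is that

$$\|F-f(S)\|_2\le C\epsilon. \tag{2.1}$$

Give the polynomials in $z$ the norm for which the $z^k/\sqrt{k!}$ are orthonormal. Write $(N)_k=N(N-1)\cdots(N-k+1)$, and let $\mathscr K$ be the linear map which takes $z^k/\sqrt{k!}$ to $((N)_k/N^k)^{1/2}K_k$. It is a contraction into $L^2$, and

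$$\mathscr Ke^{tz}=\prod_j(1+t\zeta_j/\sqrt N).$$

For $b\in\{0,1\}$ we have $e^{u(b-q)}=m(u)\,(1+\chi(u)(b-q))$, where

$$m(u)=e^{-qu}\big(1+q(e^u-1)\big),\qquad\chi(u)=\frac{e^u-1}{1+q(e^u-1)} .$$

Moreover $(\log m)'=q(1-q)\chi$. With $\tau(t)=v\chi(t/v)$ it follows that

$$e^{tS-t^2/2}=\mathscr K\big[\Theta(t,z)e^{tz}\big],\qquad \Theta(t,z)=\exp\Big\{z(\tau(t)-t)+\int_0^t(\tau(y)-y)\,dy\Big\}.$$

Write $\Theta=\sum\theta_{lr}t^lz^r$ and $Q=\sum c_kz^k/\sqrt{k!}$. Comparing powers of $t$, we get

$$f(S)=\mathscr K\Big[\sum_{l,r}\theta_{lr}\,z^rQ^{(l)}\Big].$$

For complex $|u|\le1/2$, the function $\chi$ is analytic and $\chi(u)=u+O(|u|^2)$ uniformly in $q$. Hence $|\Theta|\le C$ for $|t|,|z|\le2R$, and Cauchy's inequalities give $|\theta_{lr}|\le C(2R)^{-l-r}$. We have $\theta_{00}=1$, and every other nonzero coefficient has $l\ge2r$ and $l+r\ge3$. For such $l$ and $r$,

$$\|z^rQ^{(l)}\|\le\Big(\sum k^{l+r}c_k^2\Big)^{1/2}\le R^{l+r}\epsilon .$$

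Summation gives $\|f(S)-\mathscr KQ\|_2\le C\epsilon$. Also $\|\mathscr KQ-F\|_2\le\epsilon$, because

$$0\le1-\big((N)_k/N^k\big)^{1/2}\le k^2/N\le k^{3/2}/v .$$

This proves (2.1).

Next we replace $S$ by $\xi$. In subsection 0.1 of the Appendix we check that, for large $v$,

$$|S-\xi|\le\omega(\xi)\quad\text{if }|\xi|\le R,\qquad\text{where }\ \omega(x)=C_0(1+x^2)/v. \tag{2.2}$$

Let $|x|\le R$ and $|y-x|\le\omega(x)$. Then $|y-x|\le 2C_0/R$, so $\Phi'(x)\le C\Phi'(y)$ and $\omega(x)\le C\omega(y)$. By the Schwarz inequality and Fubini's theorem,

$$E\big[(f(S)-f(\xi))^2;|\xi|\le R\big]\le\int_{-R}^R\omega(x)\int_{|y-x|\le\omega(x)}f'(y)^2\,dy\,d\Phi(x)\le C\,E\,\omega(\xi)^2f'(\xi)^2 .$$

The last expression is at most $C\epsilon^2$, in view of the relations

$$H_k'=\sqrt k\,H_{k-1},\qquad xH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}.$$

If $|\xi|>R$, then $|S|\ge R/2$, by (2.2) and the monotonicity of the coupling. On this event, therefore,

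$$|F-f(\xi)|\le v^{-1}\big(8|S^3F|+|\xi^3f(\xi)|\big).$$

The identity $\zeta_j^2=1+(1-2q)(q(1-q))^{-1/2}\zeta_j$ yields the recurrence

$$SK_k=\beta_{k+1}K_{k+1}+\frac{k(1-2q)}vK_k+\beta_kK_{k-1},\qquad\beta_k^2=\frac{k(N-k+1)}N .$$

For $k\le R^2+3$ its coefficients are at most $\sqrt{k+1}$ in modulus, and the same is true of the Hermite recurrence. Hence $\|S^3F\|_2+\|\xi^3f(\xi)\|_2\le Cv\epsilon$. The estimates on the two events, together with (2.1), prove (1.4).

To obtain (1.5), let $M_{jk}=EH_j(\xi)(K_k-H_k(\xi))$. This vanishes if $j=0$ or $k=0$, so we consider only $j,k\ge1$. By (1.4), the matrix $(M_{jk}k^{-3/2})$ has norm at most $C/v$ on $\ell^2$. The same holds for $(j^{-3/2}M_{jk})$, since $v\le\sqrt N$ and

$$M_{jk}=E\big(H_j(\xi)-K_j\big)K_k-1_{\{j=k>N\}} .$$

Apply the three lines theorem, in the strip $0\le\operatorname{Re}z\le1$, to finite sections of the matrix $(j^{-3z/2}M_{jk}k^{-3(1-z)/2})$. At $z=1/3$ it gives (1.5).

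**2.2** We now construct the Gaussian family. Let $U_1,U_2,\dots$ be independent, uniform on $(0,1)$, and independent of the sample. Let $\mathscr F_i$ be generated by $U_1,\dots,U_i$ and by the numbers of observations in the cells of $\mathscr P_i$.

Fix $i$ and omit it from $A_i,p_i,q_i,w_i$. Let $N$ and $B$ be the numbers of observations in $A$ and $A'$. Given $\mathscr F_{i-1}$, the variable $B$ is binomial with parameters $N,q$. Denote its conditional distribution function by $\Psi$, and put

$$\xi_i=\Phi^{-1}\big((1-U_i)\Psi(B-1)+U_i\Psi(B)\big).$$

This variable is $\mathscr F_i$-measurable. Given $\mathscr F_{i-1}$, it is standard normal and quantile coupled with $B$. Thus the $\xi_i$ are independent standard normal variables, and we define $I_1(\phi)=\sum_i\nu(\phi e_i)\xi_i$.

For a finite sum $\phi=\sum t_je_j$, let $h^\phi=(1,\phi,\phi^{\otimes2},\dots)$. Then

$$h^\phi=\sum_\alpha\frac{t^\alpha}{\sqrt{\alpha!}}\,b_\alpha,\qquad Y_n(h^\phi)=\prod_{j=1}^n\Big(1+\frac{\phi(X_j)}{\sqrt n}\Big),\qquad W(h^\phi)=e^{I_1(\phi)-\nu(\phi^2)/2}. \tag{2.3}$$

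Let $L_i$ consist of the finite linear combinations of those $b_\alpha$ with $\alpha_j=0$ for $j>i$. The linear identities on $L_{i-1}$ used below are verified on the elements $h^\phi$ with $\phi=\sum_{j<i}t_je_j$. They then follow for each $b_\alpha$ by comparing the coefficients of $t^\alpha$.

Let $g\in L_{i-1}$. Denote by $g\otimes k$ the element of $L_i$ obtained by changing $\alpha_i$ from $0$ to $k$ in every term of $g$. For a sample of size $l\le n$, the statistic $\sum_rn^{-r/2}\sigma_r^l(g_r)$ depends only on the vector $\mathbf N$ of counts in the cells of $\mathscr P_{i-1}$. We denote it by $y_g(\mathbf N)$. Let $\mathbf u$ be the count vector of a single observation in $A$, put $\mu=np$, and define

$$G_k(g)=\big((N)_k/\mu^k\big)^{1/2}\,y_g(\mathbf N-k\mathbf u),$$

with $G_k(g)=0$ if $N<k$. For the sample of size $n$ we have $G_0(g)=Y_n(g)$ and

$$Y_n(g\otimes k)=K_k\,G_k(g),\qquad W(g\otimes k)=H_k(\xi_i)\,W(g). \tag{2.4}$$

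Indeed, apply (2.3) to $\phi+te_i$. For $X_j\in A$ we have $e_i(X_j)=\zeta_j/\sqrt p$, and $\phi$ is constant on $A$. So the coefficient of $t^k$ in the product is $\mu^{-k/2}\binom Nk^{1/2}K_k\,y_{h^\phi}(\mathbf N-k\mathbf u)$, which gives the first identity. The second follows from the generating function of the Hermite polynomials.

**2.3** In (2.4), the factor $G_k(g)$ is computed after $k$ observations have been deleted. We estimate the effect of this deletion. Suppose that $T^3\le n$, $k\ge1$, $kw\le T$, and that $g\in L_{i-1}$ has weight at most $T$. Put $\delta=(Tw^2/n)^{1/2}\le1$. We claim:

**2.3.A** $\quad\|G_k(g)\|_2\le\|g\|$.

**2.3.B** $\quad\|G_k(g)-G_0(g)\|_2\le Ck\delta\|g\|$.

**2.3.C** $\quad E[G_k(g)^2;N<\mu/2]\le C\delta^2\|g\|^2$.

Let $E_l$ refer to a sample of size $l\le n$. By orthogonality, $E_ly_g^2\le\|g\|^2$ for every $g\in L_{i-1}$. For nonnegative $f$ and $j\le l$, the formula for multinomial probabilities gives

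$$E_l\big[(N)_j\,\mu^{-j}f(\mathbf N-j\mathbf u)\big]=(l)_j\,n^{-j}E_{l-j}f(\mathbf N)\le E_{l-j}f(\mathbf N). \tag{2.5}$$

This proves 2.3.A.

For the other two statements, expand $\psi=1_A/p-1$ as $\sum_{j<i}\psi_je_j$. The coefficient $\psi_j$ is the value of $e_j$ on $A$. Consider the decreasing chain of cells which leads from $\mathscr X$ to $A$, and let $1=x_0<x_1<\dots<x_d=1/p$ be the reciprocals of their probabilities. The split $j$ which produces the $r$th cell has $\psi_j^2=x_r-x_{r-1}$ and $w_j\ge x_r^{1/3}$. All other $\psi_j$ vanish. Since $w^3\ge4/p$,

$$\sum_{j<i}\frac{\psi_j^2}{w_j}\le\int_0^{1/p}x^{-1/3}dx=\tfrac32p^{-2/3}\le w^2. \tag{2.6}$$

Define operators on $L_{i-1}$ by

$$a_jb_\alpha=\sqrt{\alpha_j}\,b_{\alpha-1_j},\qquad D=\sum_{j<i}\psi_ja_j,\qquad\Gamma b_\alpha=|\alpha|\,b_\alpha,$$

where $\alpha-1_j$ is $\alpha$ with its $j$th entry lowered by one. The adjoint $D^*$ satisfies $DD^*=D^*D+\nu(\psi^2)$, and $\nu(\psi^2)\le1/p\le Tw^2$. If $f\in L_{i-1}$ has weight at most $T$, then $\sum_jw_j\|a_jf\|^2\le T\|f\|^2$. By (2.6) and the Schwarz inequality,

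$$\|Df\|^2\le n\delta^2\|f\|^2,\qquad\|D^*f\|^2\le2n\delta^2\|f\|^2,\qquad\|\Gamma f\|\le T\|f\|. \tag{2.7}$$

For a sample of size $l$ we have the identities

$$y_g(\mathbf N)-y_g(\mathbf N-\mathbf u)=n^{-1/2}y_{Dg}(\mathbf N-\mathbf u)\qquad(N\ge1), \tag{2.8}$$

$$\frac N\mu\,y_g=y_{Mg},\qquad M=\Big(\frac{l-\Gamma}n+\frac{D^*}{\sqrt n}\Big)\Big(1+\frac D{\sqrt n}\Big). \tag{2.9}$$

To check them, take $g=h^\phi$. Then $Dg=\phi_Ag$, where $\phi_A$ is the value of $\phi$ on $A$, and (2.8) follows. Let $\Pi_j$ be the product $y_g$ with its $j$th factor removed. The elements $D^*g$ and $\Gamma g$ are the derivatives of $h^{\phi+s\psi}$ and $h^{\phi+s\phi}$ at $s=0$. Hence

$$y_{D^*g}=n^{-1/2}\sum_j\psi(X_j)\Pi_j,\qquad y_{(l-\Gamma)g}=\sum_j\Pi_j .$$

Consequently $y_{Mg}=(1+\phi_A/\sqrt n)\,\mu^{-1}\sum_{X_j\in A}\Pi_j=(N/\mu)y_g$, which is (2.9).

Return to $g$ of weight at most $T$, and let $n-T\le l\le n$. The operator $D$ does not increase weights, and $T/n\le\delta$. So (2.7) gives $\|Mg-g\|\le C\delta\|g\|$, and by (2.9)

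$$E_l\big[(N/\mu-1)^2y_g^2\big]\le C\delta^2\|g\|^2. \tag{2.10}$$

By (2.5), the left side of 2.3.C is at most $E_{n-k}[y_g^2;N<\mu/2]$. Thus (2.10) proves 2.3.C.

Finally, let $0\le j<k$. We use (2.5), (2.8) and the inequality $|\sqrt x-1|\le|x-1|$ to get

$$\begin{aligned}\|G_{j+1}(g)-G_j(g)\|_2^2&\le E_{n-j}\Big[\big(\sqrt{N/\mu}\;y_g(\mathbf N-\mathbf u)-y_g(\mathbf N)\big)^2\Big]\\&\le\frac2n\,E_{n-j}\Big[\frac N\mu\,y_{Dg}(\mathbf N-\mathbf u)^2\Big]+2E_{n-j}\big[(N/\mu-1)^2y_g^2\big].\end{aligned}$$

By (2.5), (2.7) and (2.10), this is at most $C\delta^2\|g\|^2$. The triangle inequality gives 2.3.B.

**2.4** We can now prove Lemma 1. By (1.1) we may assume that $\eta=T^3/n\le1$. We show by induction on $i$ that, for an absolute constant $C_1$ and every $h\in L_i$ of weight at most $T$,

$$\|Y_n(h)-W(h)\|_2^2\le C_1\eta\sum_\alpha\langle h,b_\alpha\rangle^2\big(e^{2w(\alpha)/T}-1\big). \tag{2.11}$$

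Lemma 1 follows from (2.11) by (1.1) and passage to the limit. For $i=0$ both sides vanish.

Let $i\ge1$. If $w=w_i>T$, then $h\in L_{i-1}$ and there is nothing to prove. Otherwise put $t_k=kw/T$, and write $h=\sum_kg^{(k)}\otimes k$, where $k$ runs over the integers with $0\le t_k\le1$. Each $g^{(k)}\in L_{i-1}$ has weight at most $T$. The variables

$$G_k=G_k(g^{(k)}),\qquad\Delta_k=G_k-W(g^{(k)})$$

are $\mathscr F_{i-1}$-measurable. By (2.4), $Y_n(h)-W(h)=\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_kH_k(\xi_i)\Delta_k,\qquad\Sigma_2=\sum_{k\ge1}\big(K_k-H_k(\xi_i)\big)G_k .$$

We have $E\Sigma_1^2=\sum\|\Delta_k\|_2^2$. It remains to estimate $J=E[2\Sigma_1\Sigma_2+\Sigma_2^2\mid\mathscr F_{i-1}]$.

On the event $N\ge\mu/2$, Lemma 2 applies conditionally with $v^{-2}\le2w^3/n$. It gives

$$J\le C\eta^{1/2}\Big(\sum t_k\Delta_k^2\Big)^{1/2}\Big(\sum t_k^2G_k^2\Big)^{1/2}+C\eta\sum t_k^3G_k^2\le\sum t_k\Delta_k^2+C\eta\sum t_kG_k^2 .$$

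On the event $N<\mu/2$ we use only that $\Sigma_2$ has conditional mean zero and conditional variance at most $4\sum_{k\ge1}G_k^2$. The term $\Delta_0$ does not contribute to $J$, and

$$J\le\sum t_k\Delta_k^2+\frac8{t_1}\sum_{k\ge1}G_k^2 .$$

Now take expectations, using 2.3.A on the first event and 2.3.C on the second. Since $\delta^2=t_1^2\eta$, we obtain

$$\|Y_n(h)-W(h)\|_2^2\le\sum_k(1+t_k)\|\Delta_k\|_2^2+C\eta\sum_kt_k\|g^{(k)}\|^2 .$$

By 2.3.B,

$$\|\Delta_k\|_2\le\|Y_n(g^{(k)})-W(g^{(k)})\|_2+Ct_k\eta^{1/2}\|g^{(k)}\| .$$

The inequality $(a+tb)^2\le(1+t)(a^2+tb^2)$ then yields

$$\|Y_n(h)-W(h)\|_2^2\le\sum_k\Big\{e^{2t_k}\|Y_n(g^{(k)})-W(g^{(k)})\|_2^2+C_1\eta\,t_k\|g^{(k)}\|^2\Big\}.$$

The induction hypothesis has not been used so far, and this inequality fixes $C_1$. Apply (2.11) to each $g^{(k)}$. Since $e^{2t}(e^{2x}-1)+t\le e^{2(x+t)}-1$ for $t\ge0$, we get (2.11) for $h$.

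**2.5** To prove Theorem 1, put $T_j=2^{-j}n^{1/3}$. The constant $h_0$ causes no error. Divide the remaining terms of $h$ according to whether their weight lies in $(T_0,\infty)$ or in $(T_{j+1},T_j]$, $j\ge0$. By (1.1) and Lemma 1,

$$\|Y_n(h)-W(h)\|_2\le2\rho_h(T_0)+C\sum_{j\ge0}2^{-3j/2}\rho_h(T_{j+1}).$$

The function $\rho_h$ is nonincreasing. So $\rho_h(T_0)\le\rho_h(T_1)$, and the part of the integral in (1.2) over $[2^{-j-2},2^{-j-1}]$ is at least $\frac182^{-3j/2}\rho_h(T_{j+1})$. This proves (1.2).

For Theorem 2, carry out the construction of subsection 2.2 conditionally on $N_\lambda$. The $\xi_i$ are again independent standard normal variables. By [5, (1.8)], $\|Z_\lambda(h)\|_2=\|h\|$. So the argument just given applies once we have the analogue of (1.3) for $T^3\le\lambda$.

Let $h$ have weight at most $T$, so that its order is at most $T$. Given $N_\lambda=n$, put $h'_k=(n/\lambda)^{k/2}h_k$. If $n\ge1$, then $Z_\lambda(h)=Y_n(h')$, and the conditional $L^2$ error is at most

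$$\|h'-h\|+C(T^3/n)^{1/2}\|h\|.$$

If $n=0$, it equals $\|h'-h\|$. We have $E[N_\lambda^{-1};N_\lambda\ge1]\le2/\lambda$. With $V=(N_\lambda-\lambda)/\sqrt\lambda$ and $1\le k\le T$,

$$\big|(N_\lambda/\lambda)^{k/2}-1\big|\le k\lambda^{-1/2}|V|e^{|V|}.$$

The expectation $EV^2e^{2|V|}$ is bounded for $\lambda\ge1$, and $k^2\le T^3$. Hence $\|Z_\lambda(h)-W(h)\|_2\le C(T^3/\lambda)^{1/2}\|h\|$, as required.

**2.6** It remains to prove Theorem 3. In part (a), constants may depend on $\phi$, and $i$ denotes the imaginary unit. For any pair of random variables whose fourth moments are at most $C$, factoring the difference of cubes gives

$$|EY^3-EW^3|\le C\,d_2(Y,W). \tag{2.12}$$

Put $\kappa=\nu(\phi^3)$ and $\xi=I_1(\phi)$. For complex $z$, let

$$Y(z)=\prod_{j=1}^n\big(1+z\phi(X_j)/\sqrt n\big),\qquad V(z)=e^{z\xi-z^2/2}.$$

These are $Y_n(h^{z\phi})$ and $W(h^{z\phi})$. Let $t\ge1$, and suppose that $\theta=t^3/\sqrt n$ is small. For $|z_1|,|z_2|,|z_3|\le4t$, write $\pi_2=z_1z_2+z_1z_3+z_2z_3$ and $\pi_3=z_1z_2z_3$. Since $t^4/n\le\theta^2$,

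$$\begin{aligned}\Lambda(z_1,z_2,z_3)&:=E\prod_rY(z_r)-E\prod_rV(z_r)\\&=\Big(1+\frac{\pi_2}n+\frac{\kappa\pi_3}{n^{3/2}}\Big)^n-e^{\pi_2}=e^{\pi_2}\Big(\frac{\kappa\pi_3}{\sqrt n}+O(\theta^2)\Big).\end{aligned} \tag{2.13}$$

Consider the real element

$$h=\sum_{j=\pm1,\pm2}\gamma_j\,e^{-j^2t^2/2}h^{ijt\phi},\qquad\gamma_{\pm1}=\frac12,\quad\gamma_{\pm2}=\pm\frac1{2i}.$$

It satisfies $\|h\|\le2$ and $W(h)=\cos t\xi+\sin2t\xi$. Also $\|Y_n(h)\|_4\le C$, because for real $|y|\le2t$

$$e^{-2y^2}E|Y(iy)|^4=e^{-2y^2}\big(1+2y^2/n+y^4\nu(\phi^4)/n^2\big)^n\le C .$$

By (2.13), the triple $(j_1,j_2,j_3)$ contributes to $EY_n(h)^3-EW(h)^3$ the amount

$$\gamma_{j_1}\gamma_{j_2}\gamma_{j_3}\,e^{-(j_1+j_2+j_3)^2t^2/2}\big(-i\kappa\theta j_1j_2j_3+O(\theta^2)\big).$$

Exactly six triples have sum zero, and each of them has $\prod_rj_r\gamma_{j_r}=1/(4i)$. Therefore

$$EY_n(h)^3-EW(h)^3=-\tfrac32\kappa\theta+O\big(\theta^2+\theta e^{-t^2/2}\big). \tag{2.14}$$

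Now delete from $h$ the kernels of order greater than $m$. This replaces $Y$, $V$ and $\Lambda$ by their Taylor polynomials of degree $m$ in each variable. For arguments of modulus at most $4t$, we have $|\Lambda|\le\theta e^{Ct^2}$ and $\|Y(z)\|_4+\|V(z)\|_4\le e^{Ct^2}$. By Cauchy's inequalities, at arguments of modulus at most $2t$ the changes are bounded by $2^{-m}\theta e^{Ct^2}$ and $2^{-m}e^{Ct^2}$ respectively. So there is a constant $K$ such that (2.14) and the fourth moment bounds hold for the truncated element whenever $m\ge Kt^2$.

By (2.12), there are constants $t_0\ge1$ and $\theta_0>0$ such that the truncated element has $d_2\ge c\theta$ when $t\ge t_0$, $\theta\le\theta_0$ and $m\ge Kt^2$. Take

$$t=\min\big\{(m/K)^{1/2},(\theta_0\sqrt n)^{1/3}\big\}.$$

If $t\ge t_0$, one half of the truncated element has the property stated in (a). If $t<t_0$, then $m$ or $n$ is bounded, and a lower bound $cn^{-1/2}$ suffices. It follows from (2.12) for $h=(0,\phi,0,\dots)$, where the third moments differ by $\kappa/\sqrt n$.

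For part (b), choose a Haar function $e_j$ with $T^3/2<w_j^3\le T^3$, and take $h=(0,e_j,0,\dots)$. The variable $Y_n(h)$ lies in the lattice $a\mathbb Z$ with $a=\frac12(w_j^3/n)^{1/2}$. The variable $W(h)$ is standard normal, so its mean square distance from this lattice is at least $c\min(1,a^2)$. This completes the proof.

## APPENDIX

**0.1** We prove (2.2). Let

$$\ell(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},\qquad z_j=\operatorname{sgn}(j-Nq)\sqrt{2N\ell(j/N)} .$$

The theorem of [20] states that, for all $q\in(0,1)$ and $1\le j\le N-2$,

$$\Phi(z_j)\le P\{B\le j\}\le\Phi(z_{j+1}).$$

The function $s\mapsto N\ell(q+vs/N)$ and its derivative vanish at $0$. Its second derivative is

$$\big(1+(1-q)s/v\big)^{-1}\big(1-qs/v\big)^{-1}=1+O(|s|/v),\qquad|s|\le v/2 .$$

Hence, with $s_j=(j-Nq)/v$, we have $|z_j-s_j|\le Cs_j^2/v$ whenever $|s_j|\le v/2$. For large $v$ all such $j$ lie in $[2,N-2]$, because $Nq$ and $N(1-q)$ are at least $v^2$.

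Choose $C_0$ large, and then take $v$ so large that $\omega\le1$ on $[-R,R]$ and $R+1\le v/2$. Suppose that $\xi=x\in[-R,R]$. If $j$ is the largest integer with $s_j\le x+\omega(x)$, then

$$z_j\ge x+\omega(x)-1/v-C(|x|+1)^2/v>x,$$

and so $B\le j$. If $j$ is the smallest integer with $s_j\ge x-\omega(x)$, then in the same way $z_j<x$. The binomial distribution function at $j-1$ is therefore less than $\Phi(x)$, and $B\ge j$. These two conclusions give (2.2).

**0.2** For 1.4.B, take any scheme for the $\sigma$-algebra generated by the partition. All $w_i$ are at most $w_*=(2/p)^{1/3}$, so a term of order $k$ has weight at most $kw_*$. The first bound follows from Lemma 1. The second follows from (1.2), because

$$\rho_h(T)\le\min\{1,(w_*/T)^s\}\Big(\sum_k\frac{k^{2s}}{k!}Eh_k^2\Big)^{1/2}.$$

For 1.4.C and 1.4.D we use 1.4.A with $s=3\beta$ and the dyadic scheme, in which $w_i^3=4/p_i$. Since $6\beta\ge1$,

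$$(w_{i_1}+\dots+w_{i_k})^{6\beta}\le k^{6\beta-1}\big(w_{i_1}^{6\beta}+\dots+w_{i_k}^{6\beta}\big).$$

By the symmetry of the kernels,

$$\|h\|_{(3\beta)}^2\le4\sum_{k\ge1}\frac{k^{6\beta}}{k!}\sum_ip_i^{-2\beta}\Big\|\int h_k(x,\cdot)\,e_i(x)\,dx\Big\|_{L^2}^2. \tag{0.1}$$

By the Schwarz inequality, the last squared norm is at most

$$p_i^{-1}\int_{A_i'}\int_{A_i''}\|h_k(x,\cdot)-h_k(y,\cdot)\|_{L^2}^2\,dy\,dx .$$

The rectangles $A_i'\times A_i''$ are disjoint, and $|x-y|\le p_i$ on each of them. This proves 1.4.C.

In 1.4.D the two distributions depend on $\phi$ only through the law of $\phi(X_1)$. So we may take $\phi$ to be a nondecreasing function on $[0,1]$. The sum of $\nu(\phi e_i)^2$ over the splits with $p_i=2^{-l}$ is at most $\sum_A\int_A(\phi-\bar\phi_A)^2$, where $A$ runs over the cells of length $2^{-l}$ and $\bar\phi_A$ is the mean of $\phi$ on $A$.

By Hölder's inequality, each end cell contributes at most $2^{-l(1-2/r)}\|\phi\|_r^2$. By monotonicity, $|\phi|\le2^{l/r}\|\phi\|_r$ on the other cells, so the oscillations of $\phi$ on them add up to at most $2^{1+l/r}\|\phi\|_r$. The whole sum is therefore at most $6\cdot2^{-l(1-2/r)}\|\phi\|_r^2$. Thus $\sum_ip_i^{-2\beta}\nu(\phi e_i)^2$ converges for $\beta<1/2-1/r$, and (0.1) gives 1.4.D.
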